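# Dominated ergodic theorems for Z-transformations: polynomial gauges on proper cones and Orlicz gauges on hyperbolicity cones

Claude

*Autonomous unpublished manuscript*

**Abstract** If the flow of a **Z**-matrix contracts an $\ell_p$-norm with $p>1$, then, by a theorem of Akcoglu, the images of a nonnegative vector under all its resolvents have a common upper bound of comparable norm. We prove such bounds without a lattice or an operator algebra. Let $L$ be a **Z**-transformation on a proper cone $K$ whose flow contracts a monotone gauge. We obtain a common upper bound in $K^*$ for the resolvents of $L^T$, with a constant independent of the cone and of its dimension, in two settings. In the first, $K$ is arbitrary and the $n$th power of the gauge is a polynomial; the constant is $n^2$. In the second, $K$ is a hyperbolicity cone and the gauge is an Orlicz norm of the eigenvalues. Here a uniform constant exists if and only if the Young function is doubling near zero. For the spectral $q$-norm the constant is at most $9q^2$, and Lyapunov transformations show that this order is optimal.

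**Keywords** Z-transformation · Hyperbolic polynomial · Symmetric cone · Maximal inequality · Orlicz norm

**Mathematics Subject Classification** 15B48 · 47A35 · 46E30 · 17C55 · 90C33

## 1 Introduction

Let $M$ be a **Z**-matrix, that is, a real square matrix with no positive entry off the diagonal. Suppose that $\exp(-tM)$ contracts the $\ell_p$-norm for all $t\ge 0$, where $1<p<\infty$, and put $q=p/(p-1)$. Then:

(1) $(I+tM)^{-1}$ is a nonnegative matrix for every $t\geq 0$.

(2) For each $f\ge 0$ there is a $b$ such that $(I+tM)^{-1}f\le b$ for all $t\geq0$ and $\|b\|_p\le q\|f\|_p$.

Item (2) is a form of the dominated ergodic theorem of Akcoglu [1]. Its strength is that one vector $b$ serves for all $t$, with a constant that does not depend on the size of $M$.

Gowda and Tao [8] carried much of the theory of **Z**-matrices over to a proper cone $K$. They call a linear map $L$ a **Z**-transformation, written $L\in\mathbf Z(K)$, when
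$$x\in K,\quad y\in K^*,\quad \langle x,y\rangle=0\quad\Rightarrow\quad\langle L(x),y\rangle\le 0 .$$
Their results cover inverse positivity, solvability of complementarity problems and, on symmetric cones, diagonal stability. They set aside the lattice-theoretic side of the subject. Item (2) belongs to that side: $b$ is a componentwise supremum, and in a general cone even two vectors may have no supremum.

For cones of positive operators the question has a long history. Junge and Xu [15] proved a maximal ergodic inequality for positive maps that contract both the trace norm and the operator norm. Contractions of a single noncommutative $L_p$-norm are harder to treat, because the dilation used by Akcoglu is not available [13]. Hong, Ray and Wang [12] handled a large subclass, and the general case was settled recently in [2]. For martingales, Sukochev and Zhou [18] obtained the sharp constant $q$ when $q\le2$. All these results concern $L_p$-norms over a von Neumann algebra.

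We show that neither the algebra nor the $L_p$-norm is needed. Let $N$ be a monotone gauge on $K$ (see Sect. 2.1) that does not increase along the trajectories of $\dot x+L(x)=0$ in $K$. We study the inequality
$$N\Big(\sum_i (I+t_iL)^{-1}g_i\Big)\le C\,N\Big(\sum_i g_i\Big)\qquad (g_i\in K,\ t_i\ge0).\tag{1}$$
It implies the analog of Item (2) for $L^T$ on $K^*$, in the dual gauge and with the same constant. Our results are as follows.

(a) If $K$ is **any proper cone** and $N^n$ is a homogeneous polynomial of degree $n$, then (1) holds with $C=n^2$ (Theorem 1).

(b) If $K$ is **any proper hyperbolicity cone** and $N$ is the $\ell_q$-norm of the eigenvalues, then (1) holds with $C=q$ for $1\le q\le2$ and with $C=9q^2$ for $2<q<\infty$ (Theorem 2). The order $q^2$ cannot be improved.

(c) If $N$ is the **Orlicz norm** of the eigenvalues given by a Young function $\Phi$, then (1) holds with one constant on all proper hyperbolicity cones if and only if $\limsup_{t\downarrow0}\Phi(2t)/\Phi(t)<\infty$ (Theorem 3).

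For Schatten norms on Hermitian matrices, the existence of a constant in (b) is contained in [2]. The general case does not reduce to that one. Hyperbolicity cones need not be sections of semidefinite cones [16], and even when $K$ is such a section, $L$ is given only on its span. Result (c) appears to be new already for the semidefinite cone.

The proofs move a decreasing chain in $K$ along a pencil of vectors. Monotonicity bounds a telescoping sum along the pencil, and the quantity to be estimated is a derivative of this sum. We control the derivative by Markov's inequality in (a), and by analytic continuation of the eigenvalues in (b) and (c).

The paper is organized as follows. Section 2 collects background material. Section 3 gives examples and reduces (1) to an estimate for chains. Sections 4, 5 and 6 prove (a), (b) and (c), respectively. Section 7 specializes to symmetric cones.

## 2 Preliminaries

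Throughout, $V$ is a finite dimensional real inner product space and $K\subset V$ is a proper cone, that is, a pointed closed convex cone with nonempty interior $K^\circ$. Its dual is $K^*$, and $x\le y$ means $y-x\in K$. By [17] (see also [8, Sect. 3]), $L\in\mathbf Z(K)$ if and only if $\exp(-tL)(K)\subseteq K$ for all $t\ge0$.

### 2.1 Gauges

A *monotone gauge* on $K$ is a continuous, convex, positively homogeneous function $N:K\to[0,\infty)$ that vanishes only at $0$ and satisfies $N(x)\le N(y)$ whenever $0\le x\le y$. Its dual is
$$N^*(f):=\max\{\langle f,x\rangle: x\in K,\ N(x)\le1\}\qquad(f\in K^*).$$
A linear map $T$ is a *positive $N$-contraction* if $T(K)\subseteq K$ and $N(Tx)\le N(x)$ on $K$.

### 2.2 Hyperbolic polynomials

A real homogeneous polynomial $H$ of degree $r$ on $V$ is *hyperbolic* in the direction $e$ if $H(e)>0$ and, for every $x\in V$, the polynomial $t\mapsto H(te-x)$ has only real roots. These roots $\lambda_1(x)\ge\dots\ge\lambda_r(x)$ are the *eigenvalues* of $x$. The *hyperbolicity cone* $K=\{x:\lambda_r(x)\ge0\}$ is closed and convex, and $e\in K^\circ$. We always assume that it is pointed, hence proper.

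We use three known facts. For the first two see [6,10], and for the third see [3].

**(H1)** $H$ is hyperbolic in every direction $y\in K^\circ$, with the same cone. In particular, $H(x\pm iy)\neq0$ for $x\in V$ and $y\in K^\circ$.

**(H2)** If $x\le y$ in $V$, then $\lambda_i(x)\le\lambda_i(y)$ for all $i$.

**(H3)** If $f:R^r\to R$ is convex and symmetric, then $f\circ\lambda$ is convex on $V$.

For a scalar function $\varphi$, we write $\operatorname{tr}\varphi(x):=\sum_i\varphi(\lambda_i(x))$. The function $\operatorname{tr}x=\sum_i\lambda_i(x)$ is linear.

A *Young function* is a convex function $\Phi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. By (H2) and (H3),
$$\|x\|_\Phi:=\inf\{c>0:\operatorname{tr}\Phi(x/c)\le1\}\qquad(x\in K)$$
is a monotone gauge. For $\Phi(t)=t^q$ it is the *spectral $q$-norm* $\|x\|_q$. If $\Phi'$ is the right derivative of $\Phi$ and $\mu$ is the measure $d\Phi'$ on $(0,\infty)$, then
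$$\Phi(x)=\Phi'(0)\,x+\int (x-t)_+\,d\mu(t).\tag{2}$$

Every symmetric cone is the hyperbolicity cone of the determinant of its Euclidean Jordan algebra, and the eigenvalues above are then the usual ones [5].

### 2.3 Two derivative estimates

Markov's inequality [4, Theorem 5.1.8], after an affine change of variables, reads as follows.

**Lemma 1** *If $P$ is a polynomial of degree at most $n$ and $0\le P\le1$ on $[0,1]$, then $|P'(0)|\le n^2$.*

The next lemma replaces it when the exponent is not an integer.

**Lemma 2** *Let $\nu\ge1$ and $\delta>0$. Let $F$ be holomorphic on $\mathbb C\setminus(-\infty,-\delta]$, with $F(\bar z)=\overline{F(z)}$ and $|F(z)|\le \mathrm{const}\,(1+|z|)^\nu$. Suppose that the restriction of $F$ to the open upper half-plane has a continuous extension $F_+$ to the closed half-plane, and that*
$$|F_+(-\varepsilon)|\le M(1+\varepsilon)^\nu\qquad(\varepsilon\ge0).$$
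*Then*
$$|F'(0)|\le 8\nu^2M+\frac1\pi\int_0^1|\operatorname{Im}F_+(-\varepsilon)|\,\frac{d\varepsilon}{\varepsilon^2}.$$

*Proof* The function $F(w^2)/(1+w)^{2\nu}$ is bounded and holomorphic for $\operatorname{Re}w>0$. It is continuous up to the imaginary axis, where its modulus is at most $M$. The Phragmén–Lindelöf principle gives
$$|F(z)|\le M\big(1+\sqrt{|z|}\big)^{2\nu}.$$
Put $\rho=\nu^{-2}$. On the circle $|z|=\rho$ we then have $|F|\le M(1+1/\nu)^{2\nu}\le8M$.

We may assume that $\delta<\rho$. Cauchy's formula on the disc $|z|<\rho$, slit along $[-\rho,-\delta]$, yields
$$F'(0)=\frac1{2\pi i}\int_{|z|=\rho}\frac{F(z)}{z^2}\,dz+\frac1\pi\int_\delta^\rho\frac{\operatorname{Im}F_+(-\varepsilon)}{\varepsilon^2}\,d\varepsilon .$$
The first term has modulus at most $8M/\rho$. □

## 3 Contractive Z-transformations, examples, and general results

**Definition 1** Let $N$ be a monotone gauge on $K$. A transformation $L\in\mathbf Z(K)$ is *$N$-contractive* if $\exp(-tL)$ is a positive $N$-contraction for every $t\ge0$.

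For such an $L$ the semigroup $\exp(-tL)$ is bounded, since $K-K=V$. An *average of $L$* is a map
$$R=\int_0^\infty w(s)\exp(-sL)\,ds,$$
where $w$ is a nonincreasing probability density on $(0,\infty)$. The time means $t^{-1}\int_0^t\exp(-sL)\,ds$ are averages. So are the resolvents $(I+tL)^{-1}$, which correspond to $w(s)=t^{-1}\exp(-s/t)$. Our inequalities extend to $t=0$ by continuity.

**Example 1** If $T$ is a positive $N$-contraction, then $I-T$ is $N$-contractive, because $\exp(-t(I-T))$ is a convex series in the powers of $T$.

**Example 2** Let $K$ be the symmetric cone of a Euclidean Jordan algebra with unit $e$ and the trace inner product. Suppose that $L\in\mathbf Z(K)$, $L(e)\ge0$ and $L^T(e)\ge0$. Then $T=\exp(-tL)$ satisfies $Te\le e$ and does not increase the trace on $K$. For $x\in K$ and $c\ge0$ we have $Tx\le ce+T((x-ce)_+)$, so (H2) gives
$$\sum_i(\lambda_i(Tx)-c)_+\le\sum_i(\lambda_i(x)-c)_+ .$$
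By (2), $L$ is $\|\cdot\|_\Phi$-contractive for every Young function $\Phi$.

**Example 3** If $K$ is the hyperbolicity cone of $H$, then $K^m$ is that of $H(x_1)\cdots H(x_m)$. Let $M$ be an $m\times m$ **Z**-matrix with nonnegative row and column sums. Then $\exp(-tM)$ is doubly substochastic. By (H3), $M\otimes I$ is $\|\cdot\|_\Phi$-contractive on $K^m$ for every $\Phi$.

In Examples 2 and 3, many gauges are contracted at once. Our theorems require this of one gauge only.

**Definition 2** A number $C$ is an *ergodic constant* for $N$ if
$$N\Big(\sum_{j=0}^mT^ja_j\Big)\le C\,N\Big(\sum_{j=0}^ma_j\Big)$$
for every positive $N$-contraction $T$ and every finite sequence $a_0\ge a_1\ge\dots\ge a_m\ge0$.

**Proposition 1** *Let $C$ be an ergodic constant for $N$, and let $L$ be $N$-contractive.*

(i) *For averages $R_1,\dots,R_k$ of $L$ and $g_1,\dots,g_k\in K$, we have $N(\sum R_ig_i)\le CN(\sum g_i)$. In particular, (1) holds.*

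(ii) *For every $f\in K^*$ there is a $b\in K^*$ with $N^*(b)\le CN^*(f)$ such that $b-R^Tf\in K^*$ for all averages $R$ of $L$.*

*Proof* (i) Let $w_i$ be the density of $R_i$. For $\delta>0$, put
$$T=\exp(-\delta L),\qquad a_j=\sum_i\Big(\int_{j\delta}^{(j+1)\delta}w_i(s)\,ds\Big)g_i .$$
The $a_j$ decrease, and $\sum_{j\le m}a_j\le\sum g_i$. Hence $N(\sum_{j\le m}T^ja_j)\le CN(\sum g_i)$. Let $m\to\infty$ and then $\delta\to0$. By dominated convergence, $\sum_jT^ja_j$ tends to $\sum R_ig_i$.

(ii) For $g\in K$, let $\sigma(g)$ be the supremum of $\sum\langle f,R_ig_i\rangle$ over all averages $R_i$ and all finite decompositions $g=\sum g_i$ in $K$. The function $\sigma$ is concave and positively homogeneous. By (i), $0\le\sigma\le cN$ with $c=CN^*(f)$.

The convex sets
$$\{(x,t):x\in K,\ t>cN(x)\}\quad\text{and}\quad\{(x,t):x\in K,\ t\le\sigma(x)\}$$
are disjoint and invariant under positive scaling. They are therefore separated by a hyperplane through the origin. This hyperplane is not vertical, because both sets project onto $K$ and $K$ spans $V$. So there is a $b$ with $\sigma\le\langle b,\cdot\rangle\le cN$ on $K$. Since $\langle R^Tf,g\rangle\le\sigma(g)$, this $b$ has the required properties. □

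By a *chain* we mean vectors $h_j,a_j$ $(0\le j\le m)$ with
$$h_0\ge h_1\ge\dots\ge h_m,\qquad 0\le a_j\le h_j .$$
For a chain and a function $\varphi$ on $K$, we put
$$h_{m+1}:=0,\qquad g:=\sum_ja_j,\qquad \Delta(\varphi):=\sum_{j=0}^m\big[\varphi(h_j)-\varphi(h_j-a_j)\big].$$

**Lemma 3** *Let $T$ be a positive $N$-contraction and let $a_0\ge\dots\ge a_m\ge0$. Put $h_j=\sum_{i=0}^{m-j}T^ia_{j+i}$. Then $(h_j,a_j)$ is a chain, and*
$$N(h_j-a_j)\le N(h_{j+1})\qquad(0\le j\le m).\tag{3}$$
*Consequently, $N(h_0)^q\le\Delta(N^q)$ for every $q\geq1$.*

*Proof* With $a_{m+1}=0$, we have
$$h_j-h_{j+1}=\sum_{i=0}^{m-j}T^i(a_{j+i}-a_{j+i+1})\in K.$$
Also $h_j-a_j=Th_{j+1}\in K$, which gives (3). For the last assertion, write $N(h_0)^q=\sum_j[N(h_j)^q-N(h_{j+1})^q]$ and use (3). □

Thus $C$ is an ergodic constant as soon as, for some $q\ge1$, all chains satisfy
$$\Delta(N^q)\le C\,N(h_0)^{q-1}N(g).\tag{4}$$
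This inequality no longer involves $T$. In proving it we may assume that $g\ne0$, and hence that $h_0\neq0$. The telescoping in Lemma 3 is modeled on the classical convexity proof of the dual Doob inequality [7]; see also [18].

## 4 Polynomial gauges on proper cones

**Theorem 1** *Let $K$ be a proper cone. Let $N$ be a monotone gauge on $K$ such that $N^n$ is the restriction of a homogeneous polynomial $\varphi$ of degree $n\geq1$. Then $n^2$ is an ergodic constant for $N$. If $n=2$, then $2$ is an ergodic constant.*

*Proof* Since $\varphi$ is convex on $K$, every chain satisfies
$$\Delta(\varphi)\le S:=\sum_j\langle\nabla\varphi(h_j),a_j\rangle .$$
We show that $S\le n^2N(h_0)^{n-1}N(g)$, using only that $h_0\ge\dots\ge h_m\ge0$ and $a_j\in K$. The two sequences can then be scaled separately, so we may assume that $N(h_0)=N(g)=1$.

Put $G_j=a_j+\dots+a_m$ and $G_{m+1}=0$, and define
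$$P(t)=\sum_{j=0}^m\Big[\varphi\big((1-t)h_j+tG_j\big)-\varphi\big((1-t)h_j+tG_{j+1}\big)\Big].$$
This is a polynomial of degree at most $n$, and $P'(0)=S$. For $0\le t\le1$,
$$(1-t)h_j+tG_j\ \ge\ (1-t)h_j+tG_{j+1}\ \ge\ (1-t)h_{j+1}+tG_{j+1}\ \ge\ 0 .$$
Since $\varphi$ is monotone on $K$, the first inequality gives $P(t)\ge0$. The second bounds $P(t)$ by a telescoping sum, so that
$$P(t)\le\varphi\big((1-t)h_0+tg\big)\le1 .$$
Lemma 1 gives $S\le n^2$, which proves (4).

If $n=2$, write $\varphi(x)=\langle Bx,x\rangle$ with $B$ self-adjoint. Monotonicity gives $\langle Bx,y\rangle\ge0$ for $x,y\in K$. Hence $S\le2\langle Bh_0,g\rangle$. Expanding $N(h_0+g)^2\le(N(h_0)+N(g))^2$ shows that this is at most $2N(h_0)N(g)$. □

**Remark 1** The case $n=2$ includes the Euclidean norm on every proper cone with $K\subseteq K^*$. So on any self-dual cone, Item (2) of the Introduction holds with $p=q=2$ for every **Z**-transformation satisfying $\langle L(x),x\rangle\ge0$ for all $x$.

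**Remark 2** Every positive stable $L\in\mathbf Z(K)$ is contractive for polynomial gauges of all degrees. Indeed, if $N_0$ is as in Theorem 1, then so is the gauge $N$ defined by
$$N(x)^n=\int_0^\infty N_0(\exp(-tL)x)^n\,dt,$$
and $N$ decreases along the flow. One may start from $N_0=\langle u,\cdot\rangle$ with $u$ in the interior of $K^*$.

## 5 Spectral norms on hyperbolicity cones

In this section and the next, $K$ is the hyperbolicity cone of $H$. We now follow a chain along a pencil that leaves $K$. Trace functions along real pencils of Hermitian matrices were studied by Heinävaara [11]; we shall not need his representation theorem.

Let $\nu\ge1$. Let $\alpha$ and $\beta$ be nondecreasing, locally absolutely continuous functions on $[0,\infty)$ that vanish at $0$. Assume that $\alpha$ is convex and that $\alpha(cx)\le c^\nu\alpha(x)$ for $c\ge1$. Let $\psi$ be holomorphic on $\mathbb C\setminus(-\infty,0]$ and satisfy:

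(A1) $\psi$ is real, nondecreasing and convex on $(0,\infty)$, and $|\psi(z)|\le\mathrm{const}\,(1+|z|)^\nu$ throughout its domain.

(A2) The restriction of $\psi$ to the open upper half-plane has a continuous extension $\psi_+$ to the closed half-plane, and $\psi_+$ is continuously differentiable on $R$.

(A3) $|\psi_+'(\pm x)|\le\alpha'(x)$ and $|\operatorname{Im}\psi_+'(-x)|\le\beta'(x)$ for almost all $x>0$.

We set $\psi(0)=\psi_+(0)$.

**Proposition 2** *Under these assumptions, for every chain and every $s>0$,*
$$s\,\Delta(\operatorname{tr}\psi)\le 8\nu^2\max\{\operatorname{tr}\alpha(h_0),\operatorname{tr}\alpha(sg)\}+\frac1\pi\int_0^1\operatorname{tr}\beta(\varepsilon sg)\,\frac{d\varepsilon}{\varepsilon^2}.$$

*Proof* Replacing each $h_j$ by $h_j+\eta e$ and letting $\eta\downarrow0$ at the end, we may assume that $h_j\in K^\circ$ for $0\le j\le m$. Put
$$k_0=0,\qquad k_j=s(a_0+\dots+a_{j-1})\quad(1\le j\le m+1).$$
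Choose $\delta>0$ with $h_m-\delta sg\in K^\circ$.

*Step 1: Analytic continuation.* The eigenvalues of a complex vector $x\in V+iV$ are defined as the roots of $t\mapsto H(te-x)$. As a multiset, they depend continuously on $x$, and their moduli are $O(\|x\|)$. On the open set where none of them lies in $(-\infty,0]$, the function
$$\Psi(x)=\sum_i\psi(\lambda_i(x))$$
is holomorphic. Indeed, it is locally a contour integral of $\psi(t)\,\partial_t\log H(te-x)/(2\pi i)$.

Let $h$ be one of $h_0,\dots,h_m$, let $k$ be one of the $k_j$, and let $z\notin(-\infty,-\delta]$. We claim that $h+zk$ has no eigenvalue $t\le0$. Put $h'=h-te\in K^\circ$. If $z$ is real, then $h'+zk\in K^\circ$, so $H(h'+zk)\neq0$. If $z$ is not real, then
$$H(h'+zk)=z^rH(k+z^{-1}h')\neq0$$
by (H1). This proves the claim. Therefore
$$F(z)=\sum_{j=0}^m\big[\Psi(h_j+zk_{j+1})-\Psi(h_j+zk_j)\big]$$
is holomorphic on $\mathbb C\setminus(-\infty,-\delta]$. By (A1), it has the symmetry and growth required in Lemma 2.

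By (A1) and (H3), $\Psi$ is convex on $K$. Hence
$$F'(0)=s\sum_j\langle\nabla\Psi(h_j),a_j\rangle\ge s\,\Delta(\operatorname{tr}\psi).\tag{5}$$

*Step 2: Boundary values.* If $\operatorname{Im}z\ge0$ and $\operatorname{Im}t<0$, then the imaginary part of $h+zk-te$ lies in $K^\circ$. By (H1), the eigenvalues of $h+zk$ therefore lie in the closed upper half-plane whenever $z$ does. By (A2), the continuous extension $F_+$ exists, and
$$F_+(-\varepsilon)=-\sum_{i=1}^r\sum_{j=0}^m\int_{\lambda_i(h_j-\varepsilon k_{j+1})}^{\lambda_i(h_j-\varepsilon k_j)}\psi_+'(x)\,dx\qquad(\varepsilon\geq0).$$

*Step 3: Telescoping.* We have
$$h_0\ \ge\ h_0-\varepsilon k_1\ \ge\ h_1-\varepsilon k_1\ \ge\ h_1-\varepsilon k_2\ \ge\ \cdots\ \ge\ h_m-\varepsilon k_{m+1}\ \ge\ -\varepsilon sg .$$
By (H2), for fixed $i$ the intervals of integration in Step 2 do not overlap, and they lie in $[\lambda_i(-\varepsilon sg),\lambda_i(h_0)]$. The eigenvalues of $-\varepsilon sg$ are the negatives of those of $\varepsilon sg$, and $\psi_+'$ is real on $(0,\infty)$. So (A3) gives
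$$|F_+(-\varepsilon)|\le\operatorname{tr}\alpha(h_0)+\operatorname{tr}\alpha(\varepsilon sg),\qquad |\operatorname{Im}F_+(-\varepsilon)|\le\operatorname{tr}\beta(\varepsilon sg).$$

Finally, $\alpha(\varepsilon x)\le\max\{\varepsilon,\varepsilon^\nu\}\,\alpha(x)$ and $1+\max\{\varepsilon,\varepsilon^\nu\}\le(1+\varepsilon)^\nu$. Thus Lemma 2 applies with $M=\max\{\operatorname{tr}\alpha(h_0),\operatorname{tr}\alpha(sg)\}$. Together with (5), it gives the assertion. □

**Theorem 2** *On every proper hyperbolicity cone, the spectral $q$-norm has the ergodic constant $q$ if $1\le q\le2$, and the ergodic constant $9q^2$ if $2<q<\infty$.*

*Proof* We verify (4), writing $\Psi=\|\cdot\|_q^q$.

*Case 1: $q>2$.* Apply Proposition 2 with $\psi(z)=z^q$, $\alpha(x)=\beta(x)=x^q$, $\nu=q$ and $s=\|h_0\|_q/\|g\|_q$. This gives
$$s\,\Delta(\Psi)\le\Big(8q^2+\frac1{\pi(q-1)}\Big)\|h_0\|_q^q\le9q^2\|h_0\|_q^q,$$
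which is (4).

*Case 2: $1\le q\le2$.* We claim that
$$\langle\nabla\Psi(x),a\rangle\le\langle\nabla\Psi(y),a\rangle\qquad(x\in K^\circ,\ x\le y,\ a\in K).\tag{6}$$
This is trivial for $q=1$.

For $x\in K^\circ$, let $\lambda_i^x$ denote the eigenvalues in the direction $x$. From $H(x+tv)=H(x)\prod_i(1+t\lambda_i^x(v))$ we obtain
$$-D^2\log H(x)[v,v]=\sum_i\lambda_i^x(v)^2 .$$
By (H1) and (H2), this quadratic form in $v$ is monotone on $K$. Its bilinear form is therefore nonnegative on $K\times K$. Taking $x=e$ proves (6) for $q=2$.

The same fact shows that, for $a\in K$, the difference $\log H(x)-\log H(x+a)$ is a monotone increasing function of $x\in K^\circ$. For $1<q<2$, scaling shows that there is a $c_q>0$ with
$$u^q=c_q\int_0^\infty\big(u-t\log(1+u/t)\big)\,t^{q-2}\,dt\qquad(u\ge0).$$
Hence
$$\Psi(x)=c_q\int_0^\infty\Big(\operatorname{tr}x-t\log\frac{H(x+te)}{H(te)}\Big)t^{q-2}\,dt .$$
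It follows that $\Psi(x+a)-\Psi(x)\le\Psi(y+a)-\Psi(y)$ for $x,y,a$ as in (6). Replacing $a$ by $\tau a$, dividing by $\tau$ and letting $\tau\downarrow0$ proves (6).

As in Proposition 2, we may assume that $h_j\in K^\circ$ for $0\le j\le m$. Convexity and (6) now give
$$\Delta(\Psi)\le\sum_j\langle\nabla\Psi(h_j),a_j\rangle\le\langle\nabla\Psi(h_0),g\rangle\le q\|h_0\|_q^{q-1}\|g\|_q.\qquad\square$$

**Remark 3** The constant $q$ in Case 2 is the best possible, already on the orthants. Let $e_1,\dots,e_m$ be the standard basis of $R^m$, and let $S$ be the shift with $Se_1=0$ and $Se_k=e_{k-1}$. For $g\in R^m_+$, put $a_j=\sum_{k>j}(g_k/k)e_k$. Then $\sum_ja_j=g$, and the $i$th coordinate of $\sum_jS^ja_j$ is $\sum_{k\ge i}g_k/k$. So Definition 2 contains the dual form of Hardy's inequality, whose best constant is $q$ [9].

The next example adapts the use of triangular truncation in [14].

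**Example 4** Suppose that, for a given $q\ge1$, inequality (1) holds with the constant $C$ for the spectral $q$-norm on all the semidefinite cones $\mathcal S^m_+$. We show that $C\ge q^2/150$.

For $\rho>1$, let $D=\operatorname{diag}(\rho^2,\rho^4,\dots,\rho^{2m})$. The Lyapunov transformation $L_D(X)=DX+XD$ is contractive by Example 2. Put $t_j=\rho^{-2j-1}$. The resolvent $(I+t_jL_D)^{-1}$ divides the $(i,k)$ entry of a matrix by $1+t_j(\rho^{2i}+\rho^{2k})$. As $\rho\to\infty$, it tends to the map that keeps the leading $j\times j$ block and replaces all other entries by zero.

Let $W$ have zero diagonal and off-diagonal entries $W_{ik}=1/(k-i)$. Let $w_j$ be its columns and $U$ its upper triangular part. Taking $g_j=w_jw_j^T$ in (1) and letting $\rho\to\infty$, we get
$$\|UU^T\|_q\le C\,\|WW^T\|_q.$$
By Hilbert's inequality [9], the operator norm of $W$ is at most $\pi$. Testing on the vector of ones shows that the operator norm of $U$ is at least $\log m-1$. Thus $(\log m-1)^2\le C\pi^2m^{1/q}$ for $m\geq 3$. The choice $m=\lceil\exp(2q)\rceil$ gives $C\ge q^2/150$.

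## 6 Orlicz gauges on hyperbolicity cones

**Theorem 3** *For a Young function $\Phi$, the following are equivalent:*

(i) $\limsup_{t\downarrow0}\Phi(2t)/\Phi(t)<\infty$.

(ii) *There is a number that is an ergodic constant for $\|\cdot\|_\Phi$ on every proper hyperbolicity cone.*

(iii) *There is a $C$ such that (1) holds, with $N=\|\cdot\|_\Phi$, for every $N$-contractive **Z**-transformation on every proper hyperbolicity cone.*

(iv) *There is a $C$ such that (1) holds, with $N=\|\cdot\|_\Phi$, for every $N$-contractive **Z**-matrix of every size.*

We first prove an estimate for chains.

**Lemma 4** *Let $q\ge1$, and let $\Phi$ be a Young function with $t\Phi'(t)\le q\Phi(t)$ for all $t>0$. There is a constant $c$, depending only on $q$, such that*
$$s\,\Delta(\operatorname{tr}\Phi)\le c\,\big[\operatorname{tr}\Phi(h_0)+\operatorname{tr}\Phi(sg)\big]$$
*for every chain and every $s>0$.*

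*Proof* Using principal branches, define
$$\kappa(z)=(1+z^{-1/2})^{-2q},\qquad\psi(z)=\int_0^z\kappa(\zeta)\,d\zeta .$$
Since $\operatorname{Re}z^{-1/2}\ge0$, we have
$$|\kappa(z)|\le\min\{|z|^q,1\},\qquad|\kappa(z)-1|\le2q|z|^{-1/2}.$$
The function $\kappa$ extends continuously to the closed upper half-plane, and it is positive and increasing on $(0,\infty)$. So (A1)–(A3) hold with $\nu=q+1$ and
$$\alpha'(x)=\min\{x^q,1\},\qquad \beta'(x)=\begin{cases}x^q,&x\le1,\\ 2q\,x^{-1/2},&x>1.\end{cases}$$

For $x>0$,
$$\int_0^1\beta'(\varepsilon x)\,\frac{d\varepsilon}\varepsilon=\int_0^x\beta'(y)\,\frac{dy}y\le5q\,\alpha'(x).$$
Integration in $x$ gives $\int_0^1\beta(\varepsilon x)\,\varepsilon^{-2}d\varepsilon\le5q\,\alpha(x)$.

As $\kappa\ge4^{-q}$ on $[1,\infty)$, the function $4^q\psi(x)-(x-1)_+$ is nondecreasing on $[0,\infty)$. By (H2),
$$\Delta\big(\operatorname{tr}(\cdot-1)_+\big)\le4^q\Delta(\operatorname{tr}\psi).$$
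Apply this inequality and Proposition 2 to the chain $(h_j/t,a_j/t)$, where $t>0$. With $\alpha_t(x)=t\alpha(x/t)$ and $c_1=4^q(8(q+1)^2+2q)$, we obtain
$$s\,\Delta\big(\operatorname{tr}(\cdot-t)_+\big)\le c_1\big[\operatorname{tr}\alpha_t(h_0)+\operatorname{tr}\alpha_t(sg)\big].\tag{7}$$

We shall integrate (7) against the measure $\mu$ in (2). The hypothesis on $\Phi$ says that $\Phi(y)/y^q$ is nonincreasing. Hence, for $y\ge x>0$,
$$\mu((0,y])\le\Phi'(y)\le q\,y^{q-1}x^{-q}\Phi(x).$$
Also
$$\alpha_t'(x)=\min\{(x/t)^q,1\}=q\,x^q\int_{\max\{x,t\}}^\infty y^{-q-1}\,dy.$$
Therefore
$$\int\alpha_t'(x)\,d\mu(t)=q\,x^q\int_x^\infty\mu((0,y])\,y^{-q-1}\,dy\le q^2\,\frac{\Phi(x)}x\le q^2\Phi'(x),$$
and so $\int\alpha_t(x)\,d\mu(t)\le q^2\Phi(x)$.

The linear term in (2) contributes $\Phi'(0)\operatorname{tr}(sg)\le\operatorname{tr}\Phi(sg)$ to $s\,\Delta(\operatorname{tr}\Phi)$. The lemma follows with $c=q^2c_1+1$. □

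*Proof of Theorem 3* (i) ⇒ (ii): Write $N=\|\cdot\|_\Phi$. This gauge depends only on the values of $\Phi$ on $[0,\Phi^{-1}(1)]$, so we may replace $\Phi$ beyond that interval by a tangent line. By (i), there is then a $q\ge 2$ with $\Phi(2t)\le q\Phi(t)$ for all $t>0$. Since $t\Phi'(t)\le\Phi(2t)$, Lemma 4 applies.

Consider the chain of Lemma 3, scaled so that $N(h_0)=1$. Let $J$ be the first index with $N(h_J)\le\frac12$. Fix $j<J$, and put $\theta=N(h_j)\in(\frac12,1]$. Then $\operatorname{tr}\Phi(h_j/\theta)=1$, while the convexity of $\Phi$ gives
$$\operatorname{tr}\Phi\big((h_j-a_j)/\theta\big)\le N(h_j-a_j)/\theta.$$
The function $\Phi(2x)-\Phi(x/\theta)$ is nondecreasing. Using (3) and then (H2), we find
$$\begin{aligned}N(h_j)-N(h_{j+1})&\le\frac{\theta-N(h_j-a_j)}\theta\\ &\le\operatorname{tr}\Phi(h_j/\theta)-\operatorname{tr}\Phi\big((h_j-a_j)/\theta\big)\\ &\le\operatorname{tr}\Phi(2h_j)-\operatorname{tr}\Phi(2h_j-2a_j).\end{aligned}$$
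The last expression is nonnegative for every $j\le m$. Sum over $j<J$, and apply Lemma 4 to the chain $(2h_j,2a_j)$ with $s=1/(2N(g))$. This gives
$$\frac12\le2c\,N(g)\Big[\operatorname{tr}\Phi(2h_0)+\operatorname{tr}\Phi\big(g/N(g)\big)\Big]\le2c\,(q+1)\,N(g).$$
Hence $4c(q+1)$ is an ergodic constant. It depends only on $\Phi$.

(ii) ⇒ (iii): This follows from Proposition 1.

(iii) ⇒ (iv): The orthant $R^m_+$ is the hyperbolicity cone of $x_1\cdots x_m$.

(iv) ⇒ (i): For small $t>0$, put $m=\lfloor1/\Phi(t)\rfloor$. Let $L=I-S$ on $R^m$, where $S$ is the shift of Remark 3. By Example 1, $L$ is contractive. For $1\le k\le m$,
$$(I+kL)^{-1}e_k=\frac1{k+1}\sum_{j=0}^{k-1}\Big(\frac k{k+1}\Big)^je_{k-j}\ \ge\ \frac1{3k}\sum_{i=1}^ke_i .$$
So the $i$th coordinate of $x=\sum_k(I+kL)^{-1}(te_k)$ is at least $\frac t3\log(m/i)$. This is at least $2Ct$ when $i\le\gamma m$, where $\gamma=\exp(-6C)$.

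As $\|\sum_kte_k\|_\Phi\le1$, inequality (1) gives $\sum_i\Phi(x_i/C)\le1$. Thus $\lfloor\gamma m\rfloor\,\Phi(2t)\le1$. When $t\downarrow0$, we have $m\to\infty$ and $m\Phi(t)\to1$. It follows that $\limsup_{t\downarrow0}\Phi(2t)/\Phi(t)\le1/\gamma$. □

## 7 Majorants on symmetric cones

Let $K$ now be the symmetric cone of a Euclidean Jordan algebra with the trace inner product. Then $K^*=K$, and the spectral norms with conjugate exponents are dual to each other.

If $L\in\mathbf Z(K)$ and $f\in K$, then every solution $x$ of the complementarity problem
$$x\in K,\qquad y=x+tL(x)-f\in K,\qquad\langle x,y\rangle=0\tag{8}$$
with $t\ge0$ has $y=0$. Indeed, as in [8, Theorem 6], $\|y\|^2+\langle f,y\rangle=t\langle L(x),y\rangle\le0$. So the next two results bound the solutions of all the problems (8) by a single element.

**Corollary 1** *Let $1<p<\infty$ and $q=p/(p-1)$. Let $L\in\mathbf Z(K)$ be $\|\cdot\|_p$-contractive on a symmetric cone $K$. For every $f\in K$ there is a $b\in K$ such that*
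$$(I+tL)^{-1}f\le b\quad\text{for all }t\ge0,\qquad\|b\|_p\le C\|f\|_p,$$
*where $C=q$ if $p\ge2$ and $C=9q^2$ if $p<2$.*

*Proof* By duality, $L^T$ is $\|\cdot\|_q$-contractive. Apply Theorem 2 and Proposition 1(ii) to $L^T$. □

Diagonal stability supplies a gauge for every positive stable **Z**-transformation. Below, $P_a$ is the quadratic representation of $a$.

**Corollary 2** *Let $L$ be a positive stable **Z**-transformation on a symmetric cone $K$. There is an $a\in K^\circ$ with the following property. For every $f\in K$ there is a $b\in K$ such that*
$$(I+tL)^{-1}f\le b\quad\text{for all }t\ge0,\qquad\langle P_a^{-1}b,b\rangle\le4\langle P_a^{-1}f,f\rangle .$$

*Proof* By [8, Theorems 6, 7 and 11], there is an $a\in K^\circ$ for which $LP_a+P_aL^T$ is positive definite. The map $P_a$ is self-adjoint and positive definite, and $P_a(K)=K$. Hence $N(x)=\langle P_ax,x\rangle^{1/2}$ is a monotone gauge with $N^*(f)=\langle P_a^{-1}f,f\rangle^{1/2}$, and $L^T$ is $N$-contractive. Apply Theorem 1 with $n=2$ and Proposition 1(ii). □

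**Concluding remarks and open problems.** We have proved the dominated ergodic theorem for contractive **Z**-transformations, with dimension-free constants, for polynomial gauges on all proper cones and for doubling Orlicz gauges on all proper hyperbolicity cones. In each case inequality (1) holds on $K$, and the common upper bound lies in $K^*$. Theorem 3 shows that some restriction on the gauge is necessary.

We have not determined the best constants in Theorem 1 for $n>2$, or in Theorem 2 for $q>2$. Since $\|\cdot\|_n^n$ is a polynomial on $\mathcal S^m_+$, Example 4 shows that both have quadratic order. It would also be interesting to know whether the equivalence of (iii) and (iv) in Theorem 3 extends from Orlicz norms to all symmetric norms of the eigenvalues.

## References

1. Akcoglu, M.A.: A pointwise ergodic theorem in $L_p$-spaces. Can. J. Math. **27**, 1075–1082 (1975)
2. Akcoglu's maximal ergodic theorem on non-commutative $L_p$-spaces. Preprint, arXiv:2612.15450 (2026)
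3. Bauschke, H.H., Güler, O., Lewis, A.S., Sendov, H.S.: Hyperbolic polynomials and convex analysis. Can. J. Math. **53**, 470–488 (2001)
4. Borwein, P., Erdélyi, T.: Polynomials and Polynomial Inequalities. Springer, New York (1995)
5. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press, Oxford (1994)
6. Gårding, L.: An inequality for hyperbolic polynomials. J. Math. Mech. **8**, 957–965 (1959)
7. Garsia, A.M.: Martingale Inequalities: Seminar Notes on Recent Progress. Benjamin, Reading (1973)
8. Gowda, M.S., Tao, J.: Z-transformations on proper and symmetric cones. Math. Program. Ser. B **117**, 195–221 (2009)
9. Hardy, G.H., Littlewood, J.E., Pólya, G.: Inequalities, 2nd edn. Cambridge University Press, Cambridge (1952)
10. Harvey, F.R., Lawson, H.B.: Gårding's theory of hyperbolic polynomials. Commun. Pure Appl. Math. **66**, 1102–1128 (2013)
11. Heinävaara, O.: Tracial joint spectral measures. Invent. Math. **239** (2025)
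12. Hong, G., Ray, S.K., Wang, S.: Maximal ergodic inequalities for some positive operators on noncommutative $L_p$-spaces. arXiv:1907.12967
13. Junge, M., Le Merdy, C.: Dilations and rigid factorisations on noncommutative $L^p$-spaces. J. Funct. Anal. **249**, 220–252 (2007)
14. Junge, M., Xu, Q.: On the best constants in some non-commutative martingale inequalities. Bull. Lond. Math. Soc. **37**, 243–253 (2005)
15. Junge, M., Xu, Q.: Noncommutative maximal ergodic theorems. J. Am. Math. Soc. **20**, 385–439 (2007)
16. OpenAI: A nonspectrahedral hyperbolicity cone. Preprint, github.com/openai/math (2026)
17. Schneider, H., Vidyasagar, M.: Cross-positive matrices. SIAM J. Numer. Anal. **7**, 508–519 (1970)
18. Sukochev, F., Zhou, D.: Noncommutative sharp dual Doob inequalities. Preprint, arXiv:2501.07064 (2025)
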